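# Exact rate of convergence in the maximum likelihood estimation of a discrete parameter from martingale samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky, Sirota and Zeldin bounded the error of the maximum likelihood estimate (MLE) of a discrete parameter under martingale dependence. We determine how far their bounds can be improved. For every non-degenerate centered law whose positive part has all moments, we find the exact logarithmic asymptotics of the largest large deviation probability among martingales whose differences have this law. One stationary ergodic sequence attains it for all deviations. This gives the worst error of the MLE for any two distinct positive densities with finite relative entropy.

In the example of those authors, the exponent $n^{q/(q+2)}$, which they call unimprovable, becomes $n^{q/(q+1)}$ with an explicit constant. For heavy tails in that example we also find the minimax exponent over all estimates.

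*Key words and phrases:* maximum likelihood, discrete parameter, nuisance parameter, martingale differences, prescribed marginal law, large deviations, minimax lower bound.

## 1. Introduction. Statement of the problem. Notations.

Let $f(x,m,\beta)$ be strictly positive densities on a standard Borel space. Here $m\in\{0,\dots,N\}$ is a discrete parameter and $\beta$ is a nuisance parameter. Denote by $\hat\tau_n$ the MLE of $m$ based on $\xi_1,\dots,\xi_n$, and put $Q_n=\mathbf P(\hat\tau_n\ne0)$, the true value being $m=0$.

For independent observations, $Q_n$ decreases exponentially under exponential moment conditions. See Choirat and Seri [3] for finite models, and Ostrovsky, Sirota and Zeldin [1] for models with a nuisance parameter. For two distinct densities $f_0,f_1$ no condition is needed, since Markov's inequality gives

$$Q_n\le\Big(\int\sqrt{f_0f_1}\Big)^n.\tag{1.1}$$

Section 4 of [1] looks for slower rates in the pair

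$$f_0(x),\qquad f_1(x)=Ce^{-|x|}f_0(x),\qquad x\in\mathbb R.\tag{1.2}$$

The formulas [1, (4.3), (4.8)–(4.11)], stated for independent samples, contradict (1.1). Slow rates do become possible in the martingale generalization [1, Section 4F].

Call $\{\xi_i\}$ a *martingale sample from* $f_m$ if every $\xi_i$ has density $f_m$ and the variables $\ln(f_1/f_0)(\xi_i)$, after centering, are martingale differences. For (1.2) this is the condition of [1] that $|\xi_i|-\mathbf E|\xi_i|$ be martingale differences. As in [1], the MLE is still computed from the product likelihood. The bounds given there are $Q_n=O(n^{-p/2})$ under a moment of order $p\ge2$, and $Q_n\le\exp(-c\,n^{q/(q+2)})$ for tails $\exp(-x^q)$.

These rates come from general martingale inequalities. Let $S_n=\eta_1+\dots+\eta_n$ be a martingale with $\sup_i\mathbf E\exp|\eta_i|^q<\infty$, and let $\alpha=q/(q+2)$. Lesigne and Volný [7] found the optimal power $n^{1/3}$ for $q=1$. Fan, Grama and Liu [5] proved

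$$\mathbf P(S_n\ge nd)=O\big(\exp\{-(nd^2/16)^\alpha\}\big),\tag{1.3}$$

and gave an example with probability at least $\exp(-3n^\alpha)$ for $d=1$. See also [4, 8]. These results identify the power but not the constant, and their examples are symmetric. The logarithm of a likelihood ratio may have two very different tails.

**Our aim is to find the worst error probability, with the exact constant in its logarithm, when the law of one observation is prescribed.**

Let $\eta$ have a non-degenerate law $\rho$ with mean zero. Put

$$a=\operatorname{ess\,sup}\eta\in(0,\infty],\qquad c=\operatorname{ess\,sup}(-\eta)\in(0,\infty],\qquad M=\mathbf E\eta^+.$$

For $s\ge0$ define $u(s)$ and $v(s)$ by

$$\mathbf E(\eta-u(s))^+=\mathbf E(-\eta-v(s))^+=Me^{-s}.\tag{1.4}$$

They increase continuously from $0$ to $a$ and to $c$ respectively. Put

$$w(s)=u(s)v(s),\qquad W(L)=\int_0^Lw(s)\,ds,\qquad V(L)=\int_0^Lv(s)\,ds.$$

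The functions $W$ and $V$ are convex bijections of $[0,\infty)$. Hence

$$W^{-1}(tx)\le t\,W^{-1}(x),\qquad t\ge1,\tag{1.5}$$

and likewise for $V$. Finally, with $1/\infty=0$, let

$$\Gamma_{a,c}(d)=\int_0^d\frac{(d-t)\,dt}{(1-t/a)(1+t/c)},\qquad 0\le d<a.$$

In particular $\Gamma_{\infty,\infty}(d)=d^2/2$ and $\Gamma_{a,\infty}(d)=a[d+(a-d)\ln(1-d/a)]$. For finite $u,v$, the function $\Gamma_{u,v}/(uv)$ is the Cramér rate function of the centered law on $\{-v,u\}$, because its tilt with mean $t$ has variance $(u-t)(v+t)$.

## 2. Main result: the exact worst rate.

For fixed $0<d<a$ put

$$L_n(d)=W^{-1}\big(n\,\Gamma_{a,c}(d)\big).\tag{2.1}$$

**Theorem 2.1.** *Let $\rho$ be a non-degenerate centered law and let $0<d<a$.*

*(i) Fix $C_0\ge1$. Uniformly over all martingale differences such that $\mathbf E(\pm\eta_i-t)^+\le C_0\,\mathbf E(\pm\eta-t)^+$ for all $i$ and $t\ge0$,*

$$\mathbf P\big(\max_{k\le n}S_k\ge nd\big)\le\exp\{-(1-o(1))L_n(d)\}.$$

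*(ii) Suppose that $\mathbf E(\eta^+)^p<\infty$ for all $p$. Then there is a stationary ergodic sequence of martingale differences with marginal law $\rho$, not depending on $d$, such that*

$$\mathbf P(S_n>nd)\ge\exp\{-(1+o(1))L_n(d)\}.$$

No regularity of the tails is assumed, and the lower tail need only be integrable.

The idea behind (2.1) is as follows. On an event of probability about $e^{-s}$, the differences can take values near $u(s)$ and $-v(s)$ without disturbing their marginal law. Keeping the drift $d$ for one more step then raises $s$ by about $\Gamma_{a,c}(d)/w(s)$. The rarer the event becomes, the cheaper it is to continue.

Denote by $Q_n^*$ the supremum of $Q_n$ over all martingale samples from $f_0$.

**Corollary 2.1.** *Let $f_0,f_1$ be distinct positive densities with $H=\int f_0\ln(f_0/f_1)<\infty$. Let $\rho$ be the law of $\eta=\ln(f_1/f_0)(\xi)+H$ under $f_0$. Then*

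$$-\ln Q_n^*\sim L_n(H),$$

*and a stationary ergodic sample attains this rate. The rate is exponential if and only if $\ln(f_1/f_0)$ is essentially bounded.*

**Proof.** Since $\mathbf Ee^\eta=e^H$, the moment condition of Theorem 2.1 holds. Also $0<H<a$, because $f_1>f_0$ on a set of positive measure. The error event lies between $\{S_n>nH\}$ and $\{S_n\ge nH\}$.

Given the sequence of Theorem 2.1(ii), draw each $\xi_i$ from the conditional law of $\xi$ given $\eta=\eta_i$, using i.i.d. randomization. This preserves stationarity, ergodicity and the martingale property.

Finally, $W(L)/L\to ac$. So $L_n(H)\asymp n$ if $ac<\infty$, and $L_n(H)=o(n)$ otherwise. ∎

For the pair (1.2) we can treat all estimates. Write $a_m=\int|x|f_m$ and $x_0=\ln C$, and assume $a_0<\infty$. Both relative entropies are positive, so $a_1<x_0<a_0$. Let $v$ and $V$ correspond to $\eta=a_0-|\xi|$ under $f_0$, and put

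$$K=a_0-x_0+x_0\ln(x_0/a_0),\qquad A=a_0-a_1.\tag{2.2}$$

Then $0<K<A$. Define the minimax risk

$$\mathcal R_n=\inf_{\tilde\tau_n}\ \max_{m=0,1}\ \sup\ \mathbf P(\tilde\tau_n\ne m),$$

where the supremum is over martingale samples from $f_m$.

**Theorem 2.2.** *Consider the pair (1.2) with $f_0>0$ and $a_0<\infty$.*

*(i) The MLE satisfies $-\ln Q_n^*\sim V^{-1}(nK)$.*

*(ii) There is a stationary ergodic martingale sample from $f_0$ with the following property. Every estimate that is correct with probability at least $1/2$ on an independent sample from $f_1$ errs on it with probability at least $\exp\{-(1+o(1))V^{-1}(nA)\}$.*

*(iii) If $\ln\mathbf P(|\xi|>x)=o(x)$ under $f_0$, then $-\ln\mathcal R_n\sim V^{-1}(nA)$.*

Part (i) follows from Corollary 2.1 and (1.5). Indeed $a=a_0$, $c=\infty$ and $H=a_0-x_0$, so $\Gamma_{a,c}(H)=a_0K$ and $W(L)\sim a_0V(L)$. The remaining assertions are proved in the next section.

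## 3. Non-asymptotic estimates and proofs.

### A. Lower bound.

Put $\bar u(s)=2u(s+2)$.

**Lemma 3.1.** *Fix $s>0$ and write $u,v,\bar u$ for the values at $s$. There is a centered law $\rho_s\le(2\bar ue^s/M)\rho$ on $(-\infty,\bar u]$ with the following property. For independent summands with law $\rho_s$, for $0<d<y<u$, $r>1$ and every $\ell$,*

$$\mathbf P(S_k\ge kd\text{ for all }k\le\ell)\ge\Big(\frac{y-d}{\bar u}\Big)^{r/(r-1)}\exp\Big\{-\ell\,r\Big(1+\frac yv\Big)^{r-1}\frac{\Gamma_{u,v}(y)}{uv}\Big\}.\tag{3.1}$$

**Proof.** Let $U_+=(u,\bar u]$ and $U_-=(-\infty,-v)$. Since $\mathbf E[\eta;\eta>\bar u]\le2\mathbf E(\eta-\bar u/2)^+=2Me^{-s-2}$, we have

$$\mathbf E[\,|\eta|;\eta\in U_\pm]\ge Me^{-s}/2.$$

Let $u'\ge u$ and $-v'\le-v$ be the conditional means of $\eta$ on $U_+$ and $U_-$. For $0\le t\le y$ the law

$$\pi_t=\frac{v'+t}{u'+v'}\,\rho(\cdot\mid U_+)+\frac{u'-t}{u'+v'}\,\rho(\cdot\mid U_-)$$

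has mean $t$. Take $\rho_s=\pi_0$. Its density with respect to $\rho$ on $U_\pm$ is $u'v'/(u'+v')$ divided by $\mathbf E[\,|\eta|;\eta\in U_\pm]$. This is at most $2\bar ue^s/M$.

Let $G$ be the event in (3.1). Under $\pi_y^{\otimes\ell}$, the averages $\bar u-S_k/k$ form a nonnegative reversed martingale with mean $\bar u-y$. The maximal inequality gives

$$\pi_y^{\otimes\ell}(G)\ge1-\frac{\bar u-y}{\bar u-d}\ge\frac{y-d}{\bar u}.$$

By Hölder's inequality,

$$\pi_0^{\otimes\ell}(G)\ge\pi_y^{\otimes\ell}(G)^{r/(r-1)}\chi(y)^{-\ell/(r-1)},$$

where

$$\chi(t)=\int\Big(\frac{d\pi_t}{d\pi_0}\Big)^rd\pi_0=\frac{v'(1+t/v')^r+u'(1-t/u')^r}{u'+v'}.$$

We have $\chi(0)=1$ and $\chi'(0)=0$. For $0\le t\le y$,

$$\chi''(t)=\frac{r(r-1)}{u'+v'}\Big[\frac{(1+t/v')^{r-1}}{v'+t}+\frac{(1-t/u')^{r-1}}{u'-t}\Big]\le\frac{r(r-1)(1+y/v)^{r-1}}{(u-t)(v+t)}.$$

Integrating twice and using $\ln\chi\le\chi-1$ gives (3.1). ∎

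The next construction is used twice, so we state it in general terms. Let $\rho$ be a law on a standard Borel space and let $\int g\,d\rho=0$. Let $w$ be a positive increasing function on $(0,\infty)$, with $W(L)=\int_0^Lw$.

A *strategy of cost* $\gamma>0$ consists of the following, for all large $s$:

- a law $\rho_s\le e^{s+o(s)}\rho$ with $\int g\,d\rho_s=0$;
- for each $\ell$, a possibly randomized event, called *success*, for a run of $\ell$ independent draws from $\rho_s$. Its probability must be at least $\exp\{-\gamma\ell/w(s)-o(s)\}$, with $o(s)$ independent of $\ell$.

We call $s$ the *level* of the run.

**Lemma 3.2.** *Given countably many strategies, there is a stationary ergodic sequence $\{\xi_i\}$ with marginal law $\rho$, such that $g(\xi_i)$ are martingale differences and the following holds.*

*Fix one of the strategies, of cost $\gamma$, and a rational $\delta\in(0,1)$. Put $L=(1+\delta)^6W^{-1}(\gamma n)$. For large $n$ there are an integer $T\ge(1+\delta)n$ and an event $E_n$ with $\mathbf P(E_n)\ge e^{-L}$. Given $E_n$, time $1$ lies in a block of $T$ consecutive terms formed by independent runs of levels at most $L$, each conditioned on success. Its position in the block is uniform and independent of these terms.*

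**Proof.** *Step 1: one strategy.* Put

$$s_j=s_0(1+\delta)^j,\qquad p_j=e^{-s_{j+1}},\qquad \ell_j=\lceil\delta s_jw(s_j)/\gamma\rceil,\qquad T_j=\ell_0+\dots+\ell_j.$$

Choose $s_0$ so large that, for all $j$, we have $p_j\rho_{s_j}\le\rho$, and a run of level $s_j$ and length $\ell_j$ succeeds with probability at least

$$e^{-\delta(1+\delta)s_j}=p_{j+1}/p_j.$$

Then $\rho_j'=(\rho-p_j\rho_{s_j})/(1-p_j)$ is a probability law under which $g$ is centered.

We build a sequence in phases, together with events $G_0\supset G_1\supset\cdots$ such that $\mathbf P(G_j)=p_j$. An initial coin decides $G_0$. Given the past, phase $j$ consists of $\ell_j$ independent draws, from $\rho_{s_j}$ on $G_j$ and from $\rho_j'$ off $G_j$. The event that $G_j$ occurs and this run succeeds has probability at least $p_{j+1}$. Thin it by an independent coin to obtain $G_{j+1}$.

Every term has law $p_j\rho_{s_j}+(1-p_j)\rho_j'=\rho$, and the values of $g$ are martingale differences. Given $G_{j+1}$, the first $T_j$ terms consist of independent successful runs. Since $s_i-s_{i-1}\le\delta s_i$,

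$$\gamma T_j\ge W(s_j)-W(s_0).\tag{3.2}$$

*Step 2: stationarity.* A *type* is a triple consisting of a strategy, a rational $\delta$ and an index $j$. A block of this type is a copy of the first $T_j$ terms from Step 1. Give the pairs (strategy, $\delta$) positive weights $\omega$ with sum one, and give each type the weight $\omega/((j+1)(j+2))$.

Concatenate independent blocks, choosing each type with probability proportional to its weight divided by its length. The mean length is finite. The stationary version is a factor of the Kakutani tower over this i.i.d. sequence of blocks, so it is ergodic.

In the stationary version, the block covering time $1$ has a given type with probability equal to its weight. The position of time $1$ is uniform and independent of the contents of the block. Given all types and boundaries, the blocks are independent and have the laws of Step 1. So the marginal law and the martingale property are preserved.

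*Step 3: the event $E_n$.* Let $j$ be the least index with $W(s_j)\ge W(s_0)+(1+\delta)\gamma n$. By (3.2), $T=T_j\ge(1+\delta)n$. For large $n$ we have $W(s_{j-1})\le(1+\delta)^2\gamma n$, so (1.5) gives

$$s_{j+2}\le(1+\delta)^5W^{-1}(\gamma n).$$

Let $E_n$ be the event that the block covering time $1$ has this type and that its event $G_{j+1}$ occurs. Since $\ln j=o(s_j)$,

$$\mathbf P(E_n)=\frac{\omega\,e^{-s_{j+2}}}{(j+1)(j+2)}\ge e^{-L}$$

for large $n$. ∎

The block may be much longer than the sample. The following count deals with this.

**Lemma 3.3.** *Let the numbers $x_1,\dots,x_T\le b$ have partial sums $S_k\ge kd>0$ for all $1\le k\le T$. Let $0<\delta<1$, $T\ge(1+\delta)n$ and $\varepsilon=\delta d/b$. Then at least $\varepsilon^2T/6$ indices $i\in\{0,\dots,T-n\}$ satisfy $S_{i+n}-S_i\ge(1-\delta)dn$.*

**Proof.** Call these indices good. Since $d\le x_1\le b$, we have $\varepsilon\le\delta$. Every $i\le\varepsilon n$ is good, because $S_{i+n}-S_i\ge dn-bi$. This settles the case $T\le6n/\varepsilon$.

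Otherwise put $l=\lfloor T/n\rfloor-1$. Fix $0\le i<n$, and suppose that exactly $k$ of the indices $i,i+n,\dots,i+(l-1)n$ are good. Then

$$dln-bn\le S_{i+ln}-S_i\le kbn+l(1-\delta)dn,$$

so $k\ge\varepsilon l-1$. Summing over $i$ gives at least $\varepsilon T-3n\ge\varepsilon T/2$ good indices. ∎

**Proof of Theorem 2.1(ii).** By (1.4), $Me^{-s}\le u(s)^{1-p}\,\mathbf E(\eta^+)^p$ for every $p>1$. Hence $\ln\bar u(s)=o(s)$.

Take rational $d'\in(0,a)$ and $\gamma>\Gamma_{a,c}(d')$. Choose $y\in(d',a)$ and $r>1$ with

$$r(1+y/c)^{r-1}\Gamma_{a,c}(y)<\gamma.$$

Since $u(s)\to a$ and $v(s)\to c$, Lemma 3.1 provides a strategy of cost $\gamma$ with $g(x)=x$. Success means that $S_k\ge kd'$ throughout the run. Apply Lemma 3.2 to all these strategies.

On $E_n$, the block satisfies the hypothesis of Lemma 3.3 with drift $d'$ and $b=\bar u(L)$. Therefore

$$\mathbf P\big(S_n\ge(1-\delta)d'n\big)\ge\frac{(\delta d')^2}{6\,\bar u(L)^2}\,e^{-L}=e^{-(1+o(1))L}.$$

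Given $d$, choose $d'$, $\delta$ and $\gamma$ with $(1-\delta)d'>d$ and with $(1+\delta)^6\gamma/\Gamma_{a,c}(d)$ arbitrarily close to $1$. By (1.5), this ratio bounds $L/L_n(d)$. ∎

**Proof of Theorem 2.2(ii).** We let rare values that are never observed carry the difference of the means, as Bahadur and Savage [2] did for independent samples.

Let $P_m$ be the law with density $f_m$. We apply Lemma 3.2 with $\rho=P_0$, $g(x)=a_0-|x|$, and $v,V$ in place of $w,W$. Put

$$U=\{|x|>a_0+v(s)\},\qquad v'=\mathbf E\big[\,|\xi|-a_0\bigm|\xi\in U\big],\quad \xi\sim P_0.$$

Then $v'\ge v(s)$ and $v'P_0(U)\ge Me^{-s}$. Define

$$\rho_s=\frac{v'}{v'+A}\,P_1+\frac A{v'+A}\,P_0(\cdot\mid U).$$

Under this law $g$ is centered, and $\rho_s\le(C+Ae^s/M)P_0$.

Call a run successful if every draw comes from the first component. This has probability $(1+A/v')^{-\ell}\ge e^{-A\ell/v(s)}$, so the strategy has cost $A$. Conditioned on success, the run is an independent sample from $P_1$.

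Given $E_n$, the times $1,\dots,n$ all lie in the block with probability at least $\delta/2$. Consequently

$$\operatorname{Law}(\xi_1,\dots,\xi_n)\ge\tfrac\delta2\exp\{-(1+\delta)^6V^{-1}(nA)\}\,P_1^{\otimes n}.$$

Apply this to the event $\{\tilde\tau_n=1\}$. Since $\delta$ is arbitrarily small, the assertion follows. ∎

### B. Upper bound.

The proofs in [5, 7] truncate the differences at one height. To obtain the exact constant we raise the height as the sum grows. The resulting recursion is of the same kind as in Burkholder's good-$\lambda$ method.

**Theorem 3.1.** *Let $\zeta_1,\dots,\zeta_n$ be adapted to $\{\mathcal F_i\}$, with values in $[-\infty,\infty)$ and partial sums $Z_k$. For $1\le j\le J$, suppose that constants $h_j,u_j>0$ and nonnegative integrable $\mathcal F_i$-measurable variables $R_{ij}$ satisfy*

$$\zeta_i-R_{ij}\le u_j,\qquad\mathbf E\big[e^{h_j(\zeta_i-R_{ij})}\bigm|\mathcal F_{i-1}\big]\le1.\tag{3.3}$$

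*Then for all $D,\Delta>0$,*

$$\mathbf P\Big(\max_{k\le n}Z_k\ge\sum_{j=1}^J\Big(\frac D{h_j}+u_j+\Delta\Big)\Big)\le e^{-JD}\Big(1+\frac1\Delta\sum_{j=1}^Je^{jD}\sum_{i=1}^n\mathbf ER_{ij}\Big).\tag{3.4}$$

**Proof.** Put $z_0=0$ and $z_j=z_{j-1}+D/h_j+u_j+\Delta$. Let $\sigma_j$ be the first $k\ge0$ with $Z_k\ge z_j$, and put $R_{0j}=0$.

Suppose that $\sigma_j\le n$ and $\sum_iR_{ij}\le\Delta$. The first condition in (3.3) gives

$$Z_{\sigma_{j-1}}\le z_{j-1}+u_j+R_{\sigma_{j-1},j}.$$

It follows that

$$\sum_{\sigma_{j-1}<i\le\sigma_j}(\zeta_i-R_{ij})\ge z_j-z_{j-1}-u_j-\Delta=D/h_j.$$

Apply the maximal inequality to the exponential supermartingale given by (3.3), started at $\sigma_{j-1}$. Together with Markov's inequality for $\sum_iR_{ij}$, it yields

$$\mathbf P(\sigma_j\le n)\le e^{-D}\,\mathbf P(\sigma_{j-1}\le n)+\Delta^{-1}\sum_i\mathbf ER_{ij}.$$

Iteration gives (3.4). ∎

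**Proof of Theorem 2.1(i).** Fix $\vartheta\in(0,1)$. Choose $c_0\in(0,c)$ with $\vartheta\,\Gamma_{a,c}(d)<\Gamma_{a,c_0}(d)$, and put

$$\lambda=\Gamma_{a,c_0}'(d),\qquad\kappa=d-\Gamma_{a,c_0}(d)/\lambda>0,\qquad B=e^{\lambda/c_0}.$$

Choose $D$ so large that

$$\vartheta\Big(1+\frac\lambda{Dc_0}\Big)\Gamma_{a,c}(d)<\Gamma_{a,c_0}(d).\tag{3.5}$$

Define $s_0$ by $v(s_0)=c_0$, and set

$$u_j=u(s_0+jD),\qquad v_j=v(s_0+jD),\qquad h_j=\frac\lambda{u_jv_j}.$$

We use Hoeffding's comparison with a two-point law [6]. Let $\psi$ be the affine function that agrees with $e^{h_jx}$ at $-v_j$ and $u_j$. Then $\psi(0)$ is the exponential moment of the centered law on these two points. If $y\in(0,u_j)$ is the mean of the tilted law, then

$$\ln\psi(0)=\frac{\lambda y-\Gamma_{u_j,v_j}(y)}{u_jv_j}\le h_j\kappa.$$

Here we used $\Gamma_{u_j,v_j}(y)\ge\Gamma_{a,c_0}(y)\ge\lambda(y-\kappa)$. The first inequality holds because $u_j\le a$ and $v_j\ge c_0$, and the second is the tangent inequality at $d$.

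The slope of $\psi$ lies between $0$ and $h_je^{h_ju_j}\le h_jB$. For all real $x$,

$$e^{h_j\min(x,u_j)}\le\psi\big(x+(-x-v_j)^+\big).$$

Writing $Y_{ij}=\mathbf E[(-\eta_i-v_j)^+\mid\mathcal F_{i-1}]$, we obtain

$$\mathbf E\big[e^{h_j\min(\eta_i,u_j)}\bigm|\mathcal F_{i-1}\big]\le e^{h_j\kappa}+h_jBY_{ij}\le e^{h_j(\kappa+BY_{ij})}.$$

Thus (3.3) holds with

$$\zeta_i=\eta_i-\kappa,\qquad R_{ij}=(\eta_i-u_j)^++BY_{ij},$$

and $\mathbf ER_{ij}\le(1+B)C_0Me^{-jD}$.

Let $J$ be the largest integer with $s_0+(J+1)D\le\vartheta L_n(d)$, and let $\Delta=n/J^2$. Note that $J\to\infty$. By monotonicity of $w$ and convexity of $W$,

$$\sum_{j\le J}Du_jv_j\le W(\vartheta L_n(d))\le\vartheta n\,\Gamma_{a,c}(d).$$

Also $u_j\le u_jv_j/c_0$ and $J\Delta=o(n)$. By (3.5), the threshold in (3.4) is therefore at most $n\Gamma_{a,c_0}(d)/\lambda=n(d-\kappa)$ for large $n$.

If $S_k\ge nd$ for some $k\le n$, then $Z_k\ge n(d-\kappa)$. So (3.4) bounds the probability in question by

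$$e^{-JD}\big(1+O(J^3)\big)=\exp\{-(\vartheta-o(1))L_n(d)\}.$$

Let $\vartheta\uparrow1$. ∎

**Proof of Theorem 2.2(iii).** The lower bound for $\mathcal R_n$ follows from part (ii), since an independent sample is a martingale sample.

For the upper bound put $\Lambda_n=V^{-1}(nA)$. Under $f_0$ we have $Me^{-s}\ge\mathbf P(|\xi|>a_0+v(s)+1)$. The tail condition therefore gives $v(s)/s\to\infty$, and so $\Lambda_n=o(\sqrt n)$.

Fix a small $\varepsilon>0$. Put $X_i=|\xi_i|$ and $t_n=\Lambda_n+\ln n$, and define

$$\tilde\tau_n=1\iff\frac1n\sum_{i\le n}X_i\le a_1+\varepsilon\ \text{ and }\ \max_{i\le n}X_i\le t_n.\tag{3.6}$$

*Error under $f_1$.* Here $\mathbf P(X_i>x)\le Ce^{-x}$, so the second condition fails with probability at most $Ce^{-\Lambda_n}$. The law of $X_i-a_1$ has $u(s)=O(s)$ and $v(s)\le a_1$, so its function $W$ is $O(L^2)$. By Theorem 2.1(i), the first condition fails with probability at most $e^{-c_\varepsilon\sqrt n}\le e^{-\Lambda_n}$ for large $n$, where $c_\varepsilon>0$.

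*Error under $f_0$.* Put $\zeta_i=a_0-(1+\varepsilon)X_i$ if $X_i\le t_n$, and $\zeta_i=-\infty$ otherwise. An error implies $Z_n\ge nA_\varepsilon$, where

$$A_\varepsilon=a_0-(1+\varepsilon)(a_1+\varepsilon)>0.$$

Set

$$b_j=a_0+v(j)+(1+1/\varepsilon)t_n,\qquad R_{ij}=\mathbf E[(X_i-b_j)^+\mid\mathcal F_{i-1}].$$

Then $\mathbf ER_{ij}\le Me^{-j}$. Since $e^{-(1+\varepsilon)z}\le1-z$ for $0\le z\le\varepsilon/(1+\varepsilon)$,

$$\mathbf E[e^{\zeta_i/b_j}\mid\mathcal F_{i-1}]\le e^{a_0/b_j}\,\mathbf E[(1-X_i/b_j)^+\mid\mathcal F_{i-1}]=e^{a_0/b_j}\Big(1-\frac{a_0-R_{ij}}{b_j}\Big)\le e^{R_{ij}/b_j}.$$

So (3.3) holds with $h_j=1/b_j$ and $u_j=a_0$.

Take $D=1$, $J=\lfloor\vartheta\Lambda_n\rfloor-1$ with $0<\vartheta<A_\varepsilon/A$, and $\Delta=n/J^2$. The threshold in (3.4) is at most

$$V(J+1)+O(Jt_n)+n/J\le\vartheta nA+o(n)\le nA_\varepsilon$$

for large $n$. The error probability is therefore at most $e^{-J}(1+MJ^3)$. Let $\varepsilon\downarrow0$ and $\vartheta\uparrow1$. ∎

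## 4. Examples.

**A. Gaussian observations.** Let the model be $N(m,\beta)$, with $m\in\{0,\dots,N\}$, unknown variance $\beta$ and true value $(0,\beta_0)$. Up to ties, the MLE errs when the sample mean exceeds $1/2$.

Suppose that the $\xi_i$ are martingale differences with law $N(0,\beta_0)$. Then $u(s)=v(s)\sim\sqrt{2\beta_0s}$ and $W(L)\sim\beta_0L^2$, so

$$-\ln Q_n^*\sim\sqrt{n/(8\beta_0)}.$$

This is exactly the square root of the exponent for independent observations.

**B. Stretched exponential tails.** In (1.2), let $-\ln\mathbf P(|\xi|>x)\sim x^q$ with $q>0$. Then $v(s)\sim s^{1/q}$, and

$$-\ln Q_n^*\sim\big((1+1/q)Kn\big)^{q/(q+1)}.\tag{4.1}$$

Thus, as a bound for the error of the MLE, [1, (4.14)] can be improved from the power $q/(q+2)$ to $q/(q+1)$. By Theorem 2.2(ii), no consistent estimate has a higher power.

For $q<1$ the minimax exponent is (4.1) with $A$ in place of $K$. The MLE then attains only the fraction $(K/A)^{q/(q+1)}<1$ of it, while the rule (3.6) approaches it as $\varepsilon\downarrow0$.

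**C. Power tails and stable laws.** In (1.2), let $\mathbf P(|\xi|>x)=x^{-p+o(1)}$ with $p>1$. Then $\ln v(s)\sim s/(p-1)$. Since $v(L-1)\le V(L)\le Lv(L)$,

$$Q_n^*=n^{1-p+o(1)},\qquad\mathcal R_n=n^{1-p+o(1)}.$$

For $p>2$ this improves the power $p/2$ of [1, (4.12)]. For stable laws with index $p\in(1,2)$, the power that [1, (4.8)] attributes to independent samples is in fact the worst power for martingale samples.

**D. A nuisance parameter.** Extend (1.2) to

$$f(x,m,\beta)=C(t)e^{-t|x|}f_0(x),\qquad t=m+\beta,\quad0\le\beta\le b<1,$$

with $N\ge1$ and true value $(0,0)$. Every centered log-likelihood ratio is a multiple of $|\xi_i|-a_0$, so the martingale condition is unchanged.

The log-likelihood is concave in $t$. Hence, up to ties, the MLE errs exactly when its value at $t=1$ exceeds its value at $t=b$. Theorem 2.1 shows that Theorem 2.2(i) remains true with

$$x_0=\frac{\ln C(1)-\ln C(b)}{1-b}\in(0,a_0)$$

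in the definition (2.2) of $K$.

**E. The exact constant for general martingales.** Let $-\ln\mathbf P(\eta>x)\sim x^r$ and $-\ln\mathbf P(\eta<-x)\sim x^q$, with $r,q>0$. Put $1/\alpha=1+1/r+1/q$. Then $W(L)\sim\alpha L^{1/\alpha}$, and

$$L_n(d)\sim\Big(\frac{nd^2}{2\alpha}\Big)^\alpha.\tag{4.2}$$

For $r=q$, this is also the exact exponent over the class $\sup_i\mathbf E\exp|\eta_i|^q\le K_0$, for every $K_0>1$.

For the upper bound, apply Theorem 2.1(i) to the symmetric law with $\mathbf P(|\eta|>x)=e^{-x^q}$, taking $C_0=2K_0$. For the lower bound, apply Theorem 2.1(ii) to the symmetric law with

$$\mathbf P(|\eta|>x)=\varepsilon(1+x)^{-q-1}e^{-x^q},\qquad x\ge0,$$

where $0<\varepsilon\le\min(1,K_0-1)$. This law has $\mathbf E\exp|\eta|^q=1+\varepsilon$.

So, on the logarithmic scale, the number $16$ in (1.3) can be replaced by $2\alpha$ and by nothing smaller. In the Lesigne–Volný case $q=d=1$, the exact coefficient of $n^{1/3}$ is $(3/2)^{1/3}\approx1.145$. The bounds of [5] place it between $0.397$ and $3$. Optimizing Rio's inequality $\|S_n\|_p^2\le(p-1)\sum\|\eta_i\|_p^2$ from [9] over $p$ gives about $1.075$.

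## 5. Concluding remarks.

**The moment condition.** The assumption on $\eta^+$ in Theorem 2.1(ii) is automatic for likelihood ratios. For general laws it cannot be replaced by one finite moment. Take a symmetric law with tail $x^{-p}$, $p>2$. Formula (2.1) gives $L_n(d)\sim\frac{p-1}2\ln n$, whereas Rio's inequality bounds the probability by $n^{-p/2+o(1)}$.

**Larger models.** For finitely many alternatives, Theorem 2.1(i) and the union bound give an upper estimate of $Q_n$. Our construction keeps only one function of the observation conditionally centered. We do not claim sharpness when several linearly independent centered log-likelihood ratios are all required to be martingale differences.
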